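\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Short Proofs and a Cardinality Correction for Outer Bounds on the Discrete CEO Problem with Privacy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the outer bounds of Yachongka, Yagi, and Ochiai for the two-agent, finite-alphabet Chief Executive Officer (CEO) problem with privacy constraints, after correcting one clause. For a general distortion measure, their inequalities follow from a single chain-rule identity. The clause that needs correction states that certain limits on the auxiliary alphabets leave this region unchanged, and we disprove it by a counterexample. We show that the limited region is still an outer bound under log-loss distortion, and we leave this question open for other distortion measures. For log-loss distortion, we prove their two discrete results in full, cardinality limits included: the tight bound when the eavesdropper has no side information, and the outer bound when she has it. These proofs need neither the Csisz\'ar sum identity nor a list of extreme points.
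\end{abstract}

\begin{IEEEkeywords}
Cardinality bounds, CEO problem, logarithmic loss, outer bound, privacy leakage.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the Chief Executive Officer (CEO) problem \cite{bzv}, several agents see noisy versions of a hidden source and describe them separately to a decoder, which estimates the source. If an eavesdropper (Eve) can read one of the descriptions, each agent must also limit what its message reveals about the source. The resulting trade-off is called the rate-distortion-leakage region. This paper simplifies the converse proofs given for that region by Yachongka, Yagi, and Ochiai \cite{yyo}.

\subsection{Related Works}
The classical inner and outer bounds for distributed lossy compression are due to Berger \cite{berger} and Tung \cite{tung}. Wagner and Anantharam \cite{wa} improved the outer bound, and showed by examples that randomness shared between the auxiliary variables makes the Berger--Tung outer bound loose. Courtade and Weissman \cite{cw} solved the CEO problem under logarithmic loss (log-loss). They matched the two bounds by examining the extreme points of the outer one.

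Naghibi, Salimi, and Skoglund \cite{nss} added Eve to the CEO problem and bounded her equivocation. In \cite{yyo}, equivocation is replaced by leakage. The main theorem there is an outer bound for a general distortion measure \cite[Theorem 3]{yyo}. For discrete sources under log-loss, the same paper gives the exact region when Eve has no side information (SI) \cite[Theorem 4]{yyo} and an outer bound when she has SI \cite[Proposition 4]{yyo}. We know of no other proofs of these three results.

\subsection{Motivations}
Each of the three proofs rests on a separate calculation. The first uses an entropy expansion of about a dozen steps \cite[Lemma 1]{yyo}. The second lists ten extreme points of a five-dimensional polyhedron \cite[Appendix E]{yyo}. The third uses a longer expansion built on the Csisz\'ar sum identity \cite[Lemma 3]{yyo}. Our aim is to remove all three calculations. We also examine the cardinality limits of \cite[Theorem 3]{yyo}, which are attributed there to the support lemma without further detail.

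\subsection{Main Contributions}
All results concern two agents and finite source alphabets.
\begin{itemize}
\item We prove \cite[Theorem 3]{yyo}, without its limit on the alphabets of the auxiliary variables $U_1$ and $U_2$, from one chain-rule identity (Theorem \ref{th-gen}). The observation is that all other auxiliary variables may be taken constant. A few more lines prove the same inequalities for the nonconstant variables used in \cite{yyo}.
\item We show that the omitted limit can change the region, contrary to what is asserted in \cite{yyo} (Proposition \ref{pr-counter}). A weaker reading of the clause is that the smaller region is still an outer bound. We prove this for log-loss (Corollary \ref{cor}), but we neither prove nor refute it in general. For finite reproduction alphabets, we give larger limits that are valid up to an arbitrarily small loss in rate (Proposition \ref{pr-approx}).
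\item We prove \cite[Theorem 4]{yyo} and \cite[Proposition 4]{yyo} in full (Theorem \ref{th-ll} and Proposition \ref{pr-si}). The nine constraints of each bound collapse to one line, and one converse serves both results. The intermediate value theorem replaces the list of extreme points.
\end{itemize}

We write $X^{t}=(X_1,\dots,X_t)$, and $X^{n\backslash t}$ is $X^n$ with its $t$-th letter removed. Throughout, $k\in\{1,2\}$ and $k'=3-k$. The symbol $\mathcal{A}$ denotes a nonempty subset of $\{1,2\}$, and $J_{\mathcal{A}}=(J_k:k\in\mathcal{A})$. Logarithms are binary.

Section \ref{sec2} sets up the problem. Sections \ref{sec3} and \ref{sec4} state the results for general and log-loss distortion, and Section \ref{sec5} concludes. The appendices contain the complete proofs.

\section{System Model and Problem Formulation}\label{sec2}
\subsection{System Model}
The letters $(X_t,Y_{1,t},Y_{2,t},Z_t)$, $1\le t\le n$, are independent and identically distributed (i.i.d.) on finite alphabets with law
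\begin{align}
P_XP_{Y_1|X}P_{Y_2|X}P_{Z|X}. \label{source}
\end{align}
We abbreviate $Y=(Y_1,Y_2)$ and $S=(X,Y_1,Y_2)$. In a code of length $n$, agent $k$ sends $J_k=f_k(Y_k^n)\in\mathcal{J}_k$, and the decoder outputs $\hat X^n=g(J_1,J_2)$. Eve sees $Z^n$ and one of the two messages. The model without SI is the case of constant $Z$. The reconstruction is judged by a nonnegative distortion measure $d$ on $\mathcal{X}\times\hat{\mathcal{X}}$.

\subsection{Problem Formulation}
\begin{Definition}
The operating point $(R_1,R_2,L_1,L_2,D)$ of a code is given by
\begin{gather*}
nR_k=\log|\mathcal{J}_k|,\qquad nL_k=I(X^n;J_k|Z^n),\\
nD=\textstyle\sum_{t=1}^n\mathbb{E}[d(X_t,\hat X_t)].
\end{gather*}
A tuple in $\mathbb{R}_+^5$ is achievable if, for every $\delta>0$ and all large $n$, the operating point of some code of length $n$ exceeds it by at most $\delta$ in each coordinate. The rate-distortion-leakage region $\mathcal{R}$ is the closure of the set of achievable tuples.
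\end{Definition}

Every outer region below is closed and is stable under increasing a coordinate. A converse therefore only has to treat the operating point of a single code with finite $D$. In doing so, we let $T$ be uniform on $\{1,\dots,n\}$ and independent of the sources. We identify $(X,Y_1,Y_2,Z)$ with the letter at time $T$, which has law \eqref{source}.

\subsection{Relation to Previous Works}\label{sec2c}
A \emph{test distribution} is a law on finite alphabets of the form
\begin{align}
P_QP_XP_{Z|X}\textstyle\prod_{k=1}^2P_{Y_k|X}P_{U_k|Y_kQ}. \label{test}
\end{align}
We quote two classical results. Both are used only for log-loss.

\emph{Berger--Tung inner bound} (\cite{berger,tung}; see \cite[Proposition 1]{wa} for this form). Fix a test distribution and put $\Omega=(U_1,U_2,Q)$. Fix finitely many finite-valued distortion measures $d_j(s,\omega)\ge0$. Suppose that
\begin{align}
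R_k'&\ge I(Y_k;U_k|U_{k'},Q),\nonumber\\
R_1'+R_2'&\ge I(Y;U_1,U_2|Q). \label{bt}
\end{align}
Then, for every $\delta>0$ and all large $n$, there are encoders with $\log|\mathcal{J}_k|\le n(R_k'+\delta)$ and, for each $j$, a decoder whose expected average $d_j$-distortion is at most $\mathbb{E}[d_j(S,\Omega)]+\delta$.

\emph{Support lemma} \cite[Appendix C]{gk}. Let $m$ continuous real functions be given on a compact connected set of distributions on a finite alphabet. Any random element of this set can be replaced by one that takes at most $m$ values and gives the same $m$ expectations.

Several ingredients of our proofs come from earlier work. The auxiliary variables in Appendix \ref{app-gen} are those of \cite{nss}, and the analysis of the compression rates there is the usual Berger--Tung converse. Single-letter expressions for $I(J_1;J_2)$ similar to the one behind \eqref{key} occur in \cite{wo} and \cite[Theorem 9]{ppm}. The auxiliary variables and the distortion bound in the log-loss converse are those of \cite{cw}; conditioning on $X^{n\backslash t}$ already appears in \cite{wa}. Erasing a description with a tuned probability is a device from compress-and-forward relaying \cite{ds,wx}. Our counterexample applies a one-time pad to a modulo-sum problem like that of \cite{km}, in the spirit of the examples in \cite{wa}.

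\section{Outer Bound for General Distortion Measure}\label{sec3}
Call finite-valued random variables $(V_1,V_2,U_1,U_2,Q)$ \emph{admissible} if $Q$ is independent of $(X,Y,Z)$ and, for both $k$,
\begin{align}
V_k-U_k-Y_k-X-(Y_{k'},Z) \label{chain}
\end{align}
is a Markov chain. The results below also hold if \eqref{chain} is instead required conditionally on $Q$. Put $\xi_k=I(V_k;U_{k'}|Y,Q)$.

Let $\mathcal{R}_{\rm out}$ be the closure of the set of tuples in $\mathbb{R}_+^5$ that satisfy, for some admissible variables, some function $\hat X(\cdot)$, and both $k$,
\begin{align}
R_k&\ge I(Y_k;U_k|U_{k'},Q),\label{c1}\\
R_1+R_2&\ge I(Y;U_1,U_2|Q),\label{c2}\\
D&\ge\mathbb{E}[d(X,\hat X(U_1,U_2,Q))],\label{c3}\\
L_k&\ge I(X;V_k|V_{k'},Q)+I(V_k;U_{k'}|Q)\nonumber\\
&\quad-I(Z;V_k|Q)-\xi_k,\label{c4}\\
L_1+L_2&\ge I(X;V_1,V_2|Q)+I(V_1;V_2|Q)\nonumber\\
&\quad-I(Z;V_1|Q)-I(Z;V_2|Q)\nonumber\\
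&\quad-\min\{\xi_1,\xi_2\},\label{c5}\\
R_{k'}+L_k&\ge I(Y_{k'};U_{k'}|U_k,Q)\nonumber\\
&\quad+I(X;V_k|Q)-I(Z;V_k|Q).\label{c6}
\end{align}
These are the nine inequalities of \cite[Theorem 3]{yyo}.

\begin{Theorem}\label{th-gen}
For every distortion measure, $\mathcal{R}\subseteq\mathcal{R}_{\rm out}$, where no limit is placed on the finite sizes $|\mathcal{U}_k|$. More precisely, the operating point of every code satisfies \eqref{c1}--\eqref{c6} with $Q$ constant, $U_k=(J_k,S^{T-1},T)$, and either of the following admissible choices:
\begin{itemize}
\item[(a)] $V_1$ and $V_2$ constant;
\item[(b)] $V_k=(J_k,X^{T-1},T)$.
\end{itemize}
\end{Theorem}
\begin{proof}
See Appendix \ref{app-gen}. The identity $nI(Y;U_{\mathcal{A}})=H(J_{\mathcal{A}})$ gives \eqref{c1} and \eqref{c2}, and the decoder gives \eqref{c3}. Under choice (a), the other constraints add nothing. Choice (b) needs one more inequality, \eqref{key}.
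\end{proof}

\begin{Remark}
Choice (a) alone proves the inclusion, with $|\mathcal{V}_k|=|\mathcal{Q}|=1$. Since constant $V_k$ are always allowed, membership in $\mathcal{R}_{\rm out}$ does not depend on $(L_1,L_2)$. We include choice (b) because it is the one made in \cite{yyo}. It shows that the simplification does not depend on degenerate variables.
\end{Remark}

It is also asserted in \cite[Theorem 3 and Appendix A]{yyo} that $\mathcal{R}_{\rm out}$ is preserved by the limits
\begin{gather}
|\mathcal{V}_k|\le|\mathcal{Y}_k|+10,\qquad|\mathcal{Q}|\le6,\nonumber\\
|\mathcal{U}_k|\le(|\mathcal{Y}_k|+10)(|\mathcal{Y}_k|+5). \label{limits}
\end{gather}
The usual support-lemma argument does not apply here, because reweighting the values of $U_1$ can destroy the chain \eqref{chain} for $U_2$. In fact, the assertion is false.

\begin{Proposition}\label{pr-counter}
For every $N\ge2$, there are a model with $|\mathcal{Y}_1|=2$ and a tuple that satisfies \eqref{c1}--\eqref{c6} for some admissible variables, but only for ones with $|\mathcal{U}_1||\mathcal{Q}|\ge N$. For $N=505$, imposing \eqref{limits} makes $\mathcal{R}_{\rm out}$ strictly smaller.
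\end{Proposition}
\begin{proof}
See Appendix \ref{app-counter}. The variables $U_1$ and $U_2$ are additive shares of a sum modulo $N$.
\end{proof}

The tuple in this example is not achievable, so the example does not decide whether the smaller region contains $\mathcal{R}$. The following limits are valid at a small cost in rate.

\begin{Proposition}\label{pr-approx}
Let $\hat{\mathcal{X}}$ be finite and let $M\ge1$ be an integer. Take any tuple in $\mathcal{R}$ and increase each $R_k$ by $\epsilon_k=\log(1+|\mathcal{Y}_k|/M)$. The new tuple satisfies \eqref{c1}--\eqref{c6} for admissible variables with $V_1,V_2,Q$ constant and
$|\mathcal{U}_k|\le|\hat{\mathcal{X}}|(M+1)^{|\mathcal{Y}_{k'}|}$.
\end{Proposition}
\begin{proof}
See Appendix \ref{app-approx}. Each $U_k$ is replaced by a rounded posterior and a share of the reconstruction.
\end{proof}

\section{Results for Log-Loss Distortion Measure}\label{sec4}
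\subsection{Preliminaries}
Under log-loss, $\hat x$ is a distribution on $\mathcal{X}$ and $d(x,\hat x)=-\log\hat x(x)$. For a test distribution, put
\begin{align*}
i_k&=I(X;U_k|Q),& i_{12}&=I(X;U_1,U_2|Q),\\
r_k&=I(Y_k;U_k|X,Q),& z_k&=I(Z;U_k|Q).
\end{align*}
The factorization \eqref{test} gives
\begin{align}
I(Y_k;U_k|U_{k'},Q)&=r_k+i_{12}-i_{k'},\nonumber\\
I(Y;U_1,U_2|Q)&=r_1+r_2+i_{12},\nonumber\\
I(X,Y_k;U_1,U_2|Q)&=r_k+i_{12},\nonumber\\
I(U_1;U_2|Q)&=i_1+i_2-i_{12}. \label{ids}
\end{align}
Write $G=H(X)-D$, so that the constraint $D\ge H(X|U_1,U_2,Q)$ reads $G\le i_{12}$. Each bound below consists of this constraint and, for $\gamma=i_{12}$ or $\gamma=G$, the eight inequalities
\begin{align}
R_k&\ge\gamma+r_k-i_{k'},\nonumber\\
L_k&\ge\gamma-z_k-i_{k'},\nonumber\\
R_1+R_2&\ge\gamma+r_1+r_2,\nonumber\\
L_1+L_2&\ge\gamma-z_1-z_2,\nonumber\\
R_{k'}+L_k&\ge\gamma+r_{k'}-z_k. \label{eight}
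\end{align}
Define
\begin{align}
a_k=\min\{i_k,\;R_k-r_k,\;L_k+z_k\}. \label{ak}
\end{align}
The inequality $\gamma\le a_1+a_2$ expands into \eqref{eight} together with $\gamma\le i_1+i_2$. The last condition is automatic, since $\gamma\le i_{12}\le i_1+i_2$. The two systems are therefore equivalent to
\begin{align}
G\le i_{12}\le a_1+a_2&\qquad(\gamma=i_{12}),\label{inner}\\
G\le\min\{i_{12},\,a_1+a_2\}&\qquad(\gamma=G).\label{outer}
\end{align}

\begin{Lemma}\label{le-card}
Given a tuple and a test distribution, there is a test distribution with $|\mathcal{U}_k|\le|\mathcal{Y}_k|+3$ and $|\mathcal{Q}|\le6$ that has the same values of $i_{12}$ and $a_1+a_2$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app-card}.
\end{proof}

\subsection{Tight Bound Without SI at Eve}
Let $Z$ be constant, so that $z_k=0$. Let $\mathcal{R}^{\rm L}_{\rm in}$ and $\mathcal{R}^{\rm L}_{\rm out}$ be the closures of the sets of tuples in $\mathbb{R}_+^5$ that satisfy \eqref{inner} and \eqref{outer}, respectively, for a test distribution with $|\mathcal{U}_k|\le|\mathcal{Y}_k|+3$ and $|\mathcal{Q}|\le6$. By \eqref{ids} and \eqref{eight}, these are the regions of \cite[Propositions 1 and 2]{yyo}.\footnote{In the constraint on $R_2$ in \cite[Proposition 1]{yyo}, we read $Y_2$ for the misprinted $Y_1$.}

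\begin{Theorem}\label{th-ll}
Under log-loss distortion and without SI at Eve,
$\mathcal{R}=\mathcal{R}^{\rm L}_{\rm in}=\mathcal{R}^{\rm L}_{\rm out}$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app-ll}. To pass from \eqref{outer} to \eqref{inner}, we erase $U_1$ and $U_2$ with growing probabilities until $i_{12}$ no longer exceeds $a_1+a_2$.
\end{proof}

\subsection{Outer Bound With SI at Eve}
\begin{Proposition}\label{pr-si}
Under log-loss distortion and for any $P_{Z|X}$, the operating point of every code satisfies \eqref{outer} for a test distribution with $|\mathcal{U}_k|\le|\mathcal{Y}_k|+3$ and $|\mathcal{Q}|\le6$.
\end{Proposition}
\begin{proof}
See Appendix \ref{app-si}. Each of the three terms in \eqref{ak} is an upper bound on $\frac1nI(X^n;J_k)$.
\end{proof}

This implies \cite[Proposition 4]{yyo}. The region there is a union over further variables $V_k$, drawn according to $P_{V_k|U_kQ}$. Its constraints are $G\le i_{12}$ and \eqref{eight} with $\gamma=G$, modified in two ways. The term $z_k$ becomes $I(Z;V_k|Q)$, and $I(V_k;U_{k'}|Q)-I(V_1;V_2|Q)$ is added to the bound on $L_k$. Both modifications disappear when $V_k=U_k$. Our alphabets then meet the limits $|\mathcal{V}_k|\le|\mathcal{Y}_k|+9$, $|\mathcal{U}_k|\le(|\mathcal{Y}_k|+9)(|\mathcal{Y}_k|+4)$, and $|\mathcal{Q}|\le6$ stated there.

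\begin{Corollary}\label{cor}
Under log-loss distortion, with or without SI at Eve, $\mathcal{R}_{\rm out}$ still contains $\mathcal{R}$ after \eqref{limits} is imposed.
\end{Corollary}
\begin{proof}
If $(R_1,R_2,L_1,L_2,D)\in\mathcal{R}$, then the tuple $(R_1,R_2,H(X),H(X),D)$ lies in the region without SI, which is $\mathcal{R}^{\rm L}_{\rm in}$. The constraints of $\mathcal{R}^{\rm L}_{\rm in}$ include \eqref{c1}--\eqref{c3}, with $\hat X$ the posterior of $X$, and its alphabets obey \eqref{limits}. Constant $V_1$ and $V_2$ then give \eqref{c4}--\eqref{c6} for all $L_1,L_2\ge0$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec5}
The inequalities in the discrete outer bounds of \cite{yyo} follow from the chain rule and data processing. Under log-loss and without SI at Eve, the inner and outer bounds meet by continuity. Two questions remain.
\begin{itemize}
\item Is the region limited by \eqref{limits} an outer bound for every distortion measure? By Proposition \ref{pr-counter}, a proof would have to use more about codes than \eqref{chain} and \eqref{c1}--\eqref{c6}.
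\item The region $\mathcal{R}_{\rm out}$ does not restrict the leakage rates. Which further valid constraint would tie $V_k$ to the distortion and so exclude constant $V_k$?
\end{itemize}

\appendices
\section{Proof of Theorem \ref{th-gen}}\label{app-gen}
Fix a code, take $Q$ constant, and let $U_k=(J_k,S^{T-1},T)$. Let $W$ consist of $T$ and all source letters at times other than $T$. Then $W$ is independent of $(X,Y,Z)$, and $U_k$ is a function of $(Y_k,W)$. Hence \eqref{chain} holds whenever $V_k$ is a function of $U_k$, and $X-Y-(U_1,U_2)$ is a Markov chain.

\smallskip
\noindent\emph{i) Compression Rates and Distortion}: The last Markov chain, the i.i.d.\ property, and the chain rule give
\begin{align}
nI(Y;U_{\mathcal{A}})&=nI(S;U_{\mathcal{A}})\nonumber\\
&=\sum_{t=1}^nI(S_t;J_{\mathcal{A}}|S^{t-1})=H(J_{\mathcal{A}}). \label{main}
\end{align}
Therefore
\begin{align*}
I(Y_k;U_k|U_{k'})&\le I(Y;U_k|U_{k'})=\tfrac1nH(J_k|J_{k'})\le R_k,\\
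I(Y;U_1,U_2)&=\tfrac1nH(J_1,J_2)\le R_1+R_2.
\end{align*}
The $T$-th letter of $g(J_1,J_2)$ is a function of $(U_1,U_2)$ and has expected distortion $D$. This proves \eqref{c1}--\eqref{c3}.

\smallskip
\noindent\emph{ii) Leakage Rates Under Choice (a)}: For constant $V_1$ and $V_2$, the right-hand sides of \eqref{c4} and \eqref{c5} are zero, and \eqref{c6} follows from \eqref{c1}. This completes the proof that $\mathcal{R}\subseteq\mathcal{R}_{\rm out}$.

\smallskip
\noindent\emph{iii) Leakage Rates Under Choice (b)}: We first record four standard facts, which Appendix \ref{app-si} also uses.

\begin{Lemma}\label{le-basic}
For every code, with $V_k=(J_k,X^{T-1},T)$,
\begin{align}
nL_k&=I(X^n;J_k)-I(Z^n;J_k),\label{f1}\\
I(J_1;J_2)&=I(X^n;J_1)+I(X^n;J_2)\nonumber\\
&\quad-I(X^n;J_1,J_2),\label{f2}\\
I(X^n;J_{\mathcal{A}})&=nI(X;V_{\mathcal{A}}),\label{f3}\\
I(Z^n;J_k)&\le nI(Z;V_k).\label{f4}
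\end{align}
\end{Lemma}
\begin{proof}
The chains $J_k-X^n-Z^n$ and $J_1-X^n-J_2$ give \eqref{f1} and \eqref{f2}. Equation \eqref{f3} is the chain rule. Finally, $I(Z^n;J_k)=\sum_tI(Z_t;J_k,Z^{t-1})$. Replacing $Z^{t-1}$ by $X^{t-1}$ cannot decrease a term, because $Z^{t-1}-X^{t-1}-(J_k,Z_t)$ is a Markov chain. This gives \eqref{f4}.
\end{proof}

By the lemma, $\ell_k=I(X;V_k)-I(Z;V_k)$ is at most $L_k$. Moreover,
\begin{align}
&I(V_k;U_{k'})-\xi_k\overset{\rm(a)}{=}I(Y;V_k)-I(Y;V_k|U_{k'})\nonumber\\
&\quad\overset{\rm(b)}{\le}I(Y;U_k)-I(Y;U_k|U_{k'})\overset{\rm(c)}{=}\tfrac1nI(J_1;J_2)\nonumber\\
&\quad\overset{\rm(d)}{=}I(X;V_1)+I(X;V_2)-I(X;V_1,V_2). \label{key}
\end{align}
Step (a) expands $I(V_k;U_{k'},Y)$ in two ways. Step (b) holds because $V_k$ is a function of $U_k$, and the two determine each other given $U_{k'}$. Step (c) is \eqref{main}, and step (d) is \eqref{f2} with \eqref{f3}.

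By \eqref{key}, the right-hand side of \eqref{c4} is at most $\ell_k$. Since $I(V_1;V_2)\le I(V_k;U_{k'})$ for both $k$, \eqref{key} also bounds the right-hand side of \eqref{c5} by $\ell_1+\ell_2$. By \eqref{c1}, the right-hand side of \eqref{c6} is at most $R_{k'}+\ell_k$. \qed

\section{Proofs of Propositions \ref{pr-counter} and \ref{pr-approx}}
If $\hat{\mathcal{X}}$ is finite and the auxiliary alphabets are bounded, then the set defined by \eqref{c1}--\eqref{c6} is already closed. Indeed, the admissible laws form a compact set, there are finitely many reproduction functions, and all right-hand sides are continuous. Both proofs use this fact.

\subsection{Proof of Proposition \ref{pr-counter}}\label{app-counter}
Let $Y_1$ and $Y_2$ be independent and uniform on $\{0,1\}$ and $\mathbb{Z}_N$, respectively. Let $X=Y$, let $Z$ be constant, and put $C=Y_1+Y_2\in\mathbb{Z}_N$. Take $\hat{\mathcal{X}}=\mathbb{Z}_N$, with distortion $0$ if $\hat x=y_1+y_2$ and $1$ otherwise. Consider the tuple $(0,\log N,0,0,0)$.

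Take $V_1,V_2,Q$ constant. Let $U_1$ be uniform on $\mathbb{Z}_N$ and independent of $X$, and let $U_2=C-U_1$. Each $U_k$ is independent of $X$, so these variables are admissible. We have $I(Y_k;U_k|U_{k'})=I(Y_k;C)$, which is $0$ for $k=1$ and at most $\log N$ for $k=2$. Also $I(Y;U_1,U_2)=\log N$, and $\hat X=U_1+U_2$ has zero distortion. Thus the tuple satisfies \eqref{c1}--\eqref{c6}.

Now take any admissible variables for which it does so, and put $\Omega=(U_1,U_2,Q)$. By \eqref{c3}, $C$ is a function of $\Omega$. By \eqref{c2} and the independence of $Q$ and $Y$,
\begin{align*}
\log N\ge I(Y;\Omega)=H(C)+I(Y;\Omega|C).
\end{align*}
Since $H(C)=\log N$, the last term vanishes. Hence
\begin{align*}
P_{U_2|Y}(u|y_1,y_2)=P_{U_2|C}(u|y_1+y_2).
\end{align*}
By \eqref{chain}, the left-hand side does not depend on $y_1$. So $P_{U_2|C}(u|c)=P_{U_2|C}(u|c+1)$ for all $c$, and $U_2$ is independent of $C$. Given a value of $U_2$, the variable $C$ thus takes all $N$ values and is a function of $(U_1,Q)$. It follows that $|\mathcal{U}_1||\mathcal{Q}|\ge N$.

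The limits \eqref{limits} allow only $|\mathcal{U}_1||\mathcal{Q}|\le12\cdot7\cdot6=504$. The limited set is closed, so its closure also misses the tuple when $N=505$. \qed

The tuple is not achievable. Indeed, $(C,Y_2)$ determines $Y_1$, so Fano's inequality forces $R_1\ge H(Y_1|Y_2)=1$ at $D=0$.

\subsection{Proof of Proposition \ref{pr-approx}}\label{app-approx}
By closedness, it suffices to treat the operating point of a code. Take $U_1$, $U_2$, and $\hat X$ from Appendix \ref{app-gen}. Let $\pi_k=P_{Y_{k'}|U_k}(\cdot|U_k)$, and let $A_k=\lceil M\pi_k\rceil$, rounded coordinatewise. Then $A_k$ is a function of $U_k$ with at most $(M+1)^{|\mathcal{Y}_{k'}|}$ values.

The entries of $A_k$ sum to at most $M+|\mathcal{Y}_{k'}|$. Normalizing $A_k$ therefore gives a distribution $\nu_k\ge2^{-\epsilon_{k'}}\pi_k$. By Gibbs' inequality,
\begin{align}
H(Y_{k'}|A_k)&\le\mathbb{E}[-\log\nu_k(Y_{k'})]\nonumber\\
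&\le H(Y_{k'}|U_k)+\epsilon_{k'}. \label{round}
\end{align}

Identify $\hat{\mathcal{X}}$ with a cyclic group. Let $K_1$ be uniform on it and independent of everything else. Put $K_2=\hat X-K_1$ and $U_k'=(A_k,K_k)$. Each $K_k$ alone is independent of $(X,Y,Z,U_1,U_2)$. Hence $U_k'$ satisfies \eqref{chain} with $V_k$ constant, and $H(Y_{k'}|U_k')=H(Y_{k'}|A_k)$. Now \eqref{round} and the chain $Y-(U_1,U_2)-(U_1',U_2')$ give
\begin{align*}
I(Y_k;U_k'|U_{k'}')&\le I(Y_k;U_k|U_{k'})+\epsilon_k\le R_k+\epsilon_k,\\
I(Y;U_1',U_2')&\le I(Y;U_1,U_2)\le R_1+R_2.
\end{align*}
The reproduction $K_1+K_2$ has distortion $D$, and constant $V_1,V_2$ give \eqref{c4}--\eqref{c6}. \qed

\section{Proofs for Log-Loss Distortion}
\subsection{Proof of Lemma \ref{le-card}}\label{app-card}
For each value $q$ of $Q$, apply the support lemma to the posterior of $Y_1$ given $U_1$, keeping the channel from $Y_1$ to $(X,Z,Y_2,U_2)$ fixed. Preserve $|\mathcal{Y}_1|-1$ probabilities of $Y_1$ and the four entropies $H(Y_1|U_1)$, $H(X|U_1)$, $H(Z|U_1)$, and $H(X|U_1,U_2)$, all given $Q=q$. The result is a test distribution with $|\mathcal{U}_1|\le|\mathcal{Y}_1|+3$. Since $r_k=I(Y_k;U_k|Q)-i_k$, none of $i_k,r_k,z_k,i_{12}$ changes. Then do the same for $U_2$.

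By \eqref{ak}, $a_k-i_k$ depends on the distribution only through $i_k+r_k$ and $i_k-z_k$. It thus suffices to preserve these four numbers, $i_1+i_2$, and $i_{12}$. Each is an average over $Q$ of a continuous function of the conditional law given $Q$. These laws lie in a compact connected set, parametrized by the two test channels. The support lemma gives $|\mathcal{Q}|\le6$. \qed

\subsection{Proof of Proposition \ref{pr-si}}\label{app-si}
Fix a code, and let $U_k=(J_k,Y_k^{T-1})$ and $Q=(T,X^{n\backslash T})$. The variable $Q$ is independent of $(X,Y,Z)$. Given $Q$, the three objects $Y_1^{n\backslash T}$, $Y_2^{n\backslash T}$, and $(X,Y,Z)$ are independent, and $U_k$ is a function of $(Y_k,Y_k^{n\backslash T})$. So \eqref{test} holds. By the chain rule,
\begin{align*}
nr_k=\sum_{t=1}^nI(Y_{k,t};J_k|Y_k^{t-1},X^n)=H(J_k|X^n).
\end{align*}
The variable $V_k$ of Lemma \ref{le-basic} is a function of $(U_k,Q)$. Hence \eqref{f1}, \eqref{f3}, and \eqref{f4} give
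\begin{align*}
I(X^n;J_k)&\le ni_k,\\
I(X^n;J_k)&=H(J_k)-nr_k\le n(R_k-r_k),\\
I(X^n;J_k)&=nL_k+I(Z^n;J_k)\le n(L_k+z_k).
\end{align*}
That is, $I(X^n;J_k)\le na_k$. In the same way, $I(X^n;J_1,J_2)\le ni_{12}$.

The decoder's output defines a product distribution on $\mathcal{X}^n$ that depends only on $(J_1,J_2)$. Gibbs' inequality thus gives $nD\ge H(X^n|J_1,J_2)$. Using \eqref{f2}, we obtain
\begin{align*}
G\le\tfrac1nI(X^n;J_1,J_2)\le\min\{i_{12},\,a_1+a_2\}.
\end{align*}
Lemma \ref{le-card} supplies the cardinality limits. \qed

\subsection{Proof of Theorem \ref{th-ll}}\label{app-ll}
Proposition \ref{pr-si} with constant $Z$ gives $\mathcal{R}\subseteq\mathcal{R}^{\rm L}_{\rm out}$. Two inclusions remain.

\smallskip
\noindent\emph{i) Proof of $\mathcal{R}^{\rm L}_{\rm out}\subseteq\mathcal{R}^{\rm L}_{\rm in}$}: Suppose that a tuple in $\mathbb{R}_+^5$ satisfies \eqref{outer}. If $i_{12}\le a_1+a_2$, then \eqref{inner} holds. So assume that $i_{12}>a_1+a_2$.

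For $p\in[0,1]^2$, keep $U_k$ with probability $p_k$ and otherwise replace it by a constant. Use independent coins for this, and append them to $Q$. In the new test distribution, $i_k$ and $r_k$ become $p_ki_k$ and $p_kr_k$. The new value $i_{12}(p)$ is continuous in $p$, and
\begin{align*}
a_k(p)=\min\{p_ki_k,\;R_k-p_kr_k,\;L_k\}.
\end{align*}
Let $p_k^0=a_k/i_k$ if $a_k>0$, and $p_k^0=0$ otherwise. Then $a_k(p)\ge a_k$ whenever $p_k^0\le p_k\le1$. In both cases, $a_k(p^0)=p_k^0i_k$. The last identity in \eqref{ids} therefore gives
\begin{align*}
i_{12}(p^0)\le p_1^0i_1+p_2^0i_2=a_1(p^0)+a_2(p^0).
\end{align*}
The opposite inequality holds at $p=(1,1)$. By the intermediate value theorem, some $p$ on the segment between these two points satisfies
\begin{align*}
i_{12}(p)=a_1(p)+a_2(p)\ge a_1+a_2\ge G.
\end{align*}
This is \eqref{inner}, and Lemma \ref{le-card} restores the cardinality limits.

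\smallskip
\noindent\emph{ii) Proof of $\mathcal{R}^{\rm L}_{\rm in}\subseteq\mathcal{R}$}: In \cite{yyo}, this inclusion is deduced from the secrecy coding theorem of \cite{nss}. The ordinary Berger--Tung bound is enough.

Assume \eqref{inner}, and put $R_k'=r_k+a_k\le R_k$. We have $a_1+a_2\ge i_{12}$, and hence $a_k\ge i_{12}-i_{k'}$. By \eqref{ids}, the rates $R_k'$ satisfy \eqref{bt}. Fix $\delta>0$ and apply the bound to the three distortion measures
\begin{align*}
d_0=-\log\tilde P(x|u_1,u_2,q),\quad d_k=-\log\tilde P(y_k|x,u_k,q).
\end{align*}
Here $\tilde P$ mixes the true conditional law, with weight $2^{-\delta}$, and the uniform law. These measures are finite, and their means exceed the corresponding conditional entropies by at most $\delta$.

The decoder for $d_0$ yields log-loss distortion at most $H(X|U_1,U_2,Q)+2\delta\le D+2\delta$. The decoder for $d_k$ yields
\begin{align*}
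H(Y_k^n|X^n,J_k)&\overset{\rm(a)}{=}H(Y_k^n|X^n,J_1,J_2)\\
&\overset{\rm(b)}{\le}n\big(H(Y_k|X)-r_k+2\delta\big),
\end{align*}
where (a) uses the chain $(Y_k^n,J_k)-X^n-J_{k'}$, and (b) is Gibbs' inequality. Thus $H(J_k|X^n)=I(Y_k^n;J_k|X^n)\ge n(r_k-2\delta)$, and
\begin{align*}
I(X^n;J_k)&\le n(R_k'+\delta)-n(r_k-2\delta)\\
&=n(a_k+3\delta)\le n(L_k+3\delta).
\end{align*}
Since $\delta$ is arbitrary, the tuple is achievable. \qed

\begin{thebibliography}{13}
\bibitem{bzv} T. Berger, Z. Zhang, and H. Viswanathan, ``The CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 3, 1996.
\bibitem{yyo} V. Yachongka, H. Yagi, and H. Ochiai, ``Outer bounds on the CEO problem with privacy constraints,'' arXiv:2301.12526.
\bibitem{berger} T. Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}, G. Longo, Ed. Springer, 1978.
\bibitem{tung} S.-Y. Tung, ``Multiterminal source coding,'' Ph.D. dissertation, Cornell University, 1978.
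\bibitem{wa} A. B. Wagner and V. Anantharam, ``An infeasibility result for the multiterminal source-coding problem,'' arXiv:cs/0511103.
\bibitem{cw} T. A. Courtade and T. Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.
\bibitem{nss} F. Naghibi, S. Salimi, and M. Skoglund, ``The CEO problem with secrecy constraints,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, no. 6, 2015.
\bibitem{gk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{wo} M. B. Westover and J. A. O'Sullivan, ``Achievable rates for pattern recognition,'' arXiv:cs/0509022.
\bibitem{ppm} G. Pichler, P. Piantanida, and G. Matz, ``Distributed information-theoretic clustering,'' arXiv:1602.04605.
\bibitem{ds} R. Dabora and S. D. Servetto, ``On the role of estimate-and-forward with time-sharing in cooperative communications,'' arXiv:cs/0605135.
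\bibitem{wx} X. Wu and L.-L. Xie, ``On the optimal compressions in the compress-and-forward relay schemes,'' arXiv:1009.5959.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
\end{thebibliography}

\end{document}
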